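\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\St}{\mathcal S}

\title{A phase plane for diffusive Lotka--Volterra competition:\\ classification of travelling waves and controllability to steady states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the one-dimensional Lotka--Volterra competition system for two species with arbitrary positive constant coefficients. Its travelling waves solve a four-dimensional differential equation. We prove that the bounded positive waves that do not tend to the empty state have a planar phase portrait. We also prove that every non-constant bounded positive wave of non-zero speed joins two different equilibria, so that there are no wave trains or travelling pulses. When both competition coefficients differ from $1$, we list all these waves, with no monotonicity assumption, and give their multiplicities and their speeds in terms of the classical front speeds. When both coefficients equal $1$, no wave joins two distinct non-zero equilibria, which answers a question of Alfaro and Xiao.

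We then consider strong competition on an interval, with constrained Dirichlet controls on both species at both ends. For every initial datum and every steady state lying strictly within the constraints, we show that the steady state is reachable in finite time unless the comparison principle forbids it.
\end{abstract}

\section{Problem formulation}

This paper is about the profiles that two competing populations can sustain, at rest or in uniform motion, and about which profiles at rest can be produced by acting on the ends of the habitat. For one population, such questions are studied by drawing a phase portrait. For two populations the phase space has dimension four, and \citet{AZ} identify this as a main obstacle to a control theory. We show that a planar picture exists nevertheless.

The densities $y=(y_1,y_2)$ solve
\begin{equation}\label{pde}
\begin{cases}
\partial_t y_1-\partial_{xx}y_1=y_1(1-y_1-ay_2),\\
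\partial_t y_2-d\,\partial_{xx}y_2=ry_2(1-by_1-y_2),
\end{cases}\qquad a,b,d,r>0.
\end{equation}
We abbreviate this to $\partial_ty=D\partial_{xx}y+F(y)$, with $D=\operatorname{diag}(1,d)$. Exchanging the species and rescaling $x$ and $t$ turns $(a,b,d,r)$ into $(b,a,1/d,1/r)$. We use this symmetry freely.

The points $O=(0,0)$, $E_1=(1,0)$ and $E_2=(0,1)$ are equilibria. If $a,b>1$ (strong competition) or $a,b<1$ (weak competition), the open square $\B=(0,1)^2$ contains one more,
\[
w^*=\Big(\frac{a-1}{ab-1},\frac{b-1}{ab-1}\Big).
\]
If $a=b=1$, the whole segment from $E_1$ to $E_2$ consists of equilibria. The competitive order is defined by $y\preceq z$ if $y_1\le z_1$ and $y_2\ge z_2$, and we write $y\prec z$ if both inequalities are strict. The symbols $\le$ and $<$ between vectors are meant componentwise.

A solution $y=Y(x-ct)$, with $Y=(U,V)$, satisfies
\begin{equation}\label{ode}
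U''+cU'+Uf=0,\qquad dV''+cV'+Vg=0,
\end{equation}
where $f=1-U-aV$ and $g=r(1-bU-V)$. A \emph{wave} is a bounded solution of \eqref{ode} on $\R$ with $U,V>0$. We assume neither monotonicity nor the existence of limits. Non-negative solutions with a vanishing component solve the scalar Fisher--KPP equation and are left aside. By reflection we take $c\ge0$. A wave is \emph{persistent} if it does not tend to $O$ at $+\infty$. Our first goal is to find all waves.

For the control problem, we pose \eqref{pde} on $(0,L)$ with an initial datum $y^0\in L^\infty((0,L);\overline\B)$ and with
\begin{equation}\label{bc}
y=u\quad\text{at }x=0,L,\qquad u\in L^\infty(\{0,L\}\times\R^+;\overline\B).
\end{equation}
The solution then stays in $\overline\B$. Let $\St\subset C^1([0,L];\R^2)$ be the set of all steady states, constant or not, with values in $\B$ on $[0,L]$. Our second goal is to decide, for each $y^0$ and each $z\in\St$, whether $y^0$ can be steered to $z$.

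\section{Main results}

\subsection{Classification of waves}

\begin{theorem}\label{T1}
Let $a,b,d,r>0$ and $c\ge0$.
\begin{enumerate}
\item Two persistent waves of speed $c$ with the same values of $U$ and $U'$ at one point coincide.
\item If $c>0$, every non-constant wave converges to two different equilibria at $-\infty$ and $+\infty$.
\item If $\min\{a,b\}\le1$, every non-constant persistent wave satisfies $U'V'<0$ on $\R$. If $a=b=1$, there is no such wave.
\end{enumerate}
\end{theorem}

The list of waves involves the speed $c_*=2\max\{1,\sqrt{dr}\}$ and the speeds in the following classical results on monotone fronts.
\begin{itemize}
\item If $a,b>1$, there are $c_1\in\R$ and a solution $\Phi$ of \eqref{ode} with $c=c_1$ such that $\Phi(-\infty)=E_1$, $\Phi(+\infty)=E_2$ and $\Phi'\prec0$ \citep{Ga,K95}. Its mirror image has speed $c_2:=-c_1$.
\item If $a<1<b$, there is $c^\sharp>0$ such that a monotone front from $E_1$ to $E_2$ exists exactly for $c\ge c^\sharp$ \citep{K97}.
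\item If $a,b<1$, there is $c_i^\sharp>0$ such that a monotone front from $w^*$ to $E_i$ exists exactly for $c\ge c_i^\sharp$ \citep{VVV,LWL}.
\end{itemize}

\begin{theorem}\label{T2}
Let $a\ne1$, $b\ne1$ and $c>0$. Up to translation, the non-constant waves of speed $c$ are exactly the following, where $i=1,2$. The case $b<1<a$ follows by symmetry.
\begin{center}\upshape
\begin{tabular}{llll}
\toprule
Regime & $Y(-\infty)\to Y(+\infty)$ & Exist if and only if & Number\\
\midrule
$a,b>1$ & $E_i\to E_{3-i}$ & $c=c_i$ & one\\
 & $E_i\to w^*$ & $c>c_i$ & one\\
 & $w^*\to O$ & $c\ge c_*$ & one\\
 & $E_i\to O$ & $c\ge c_*$ & an open arc\\
\midrule
$a<1<b$ & $E_1\to E_2$ & $c\ge c^\sharp$ & one\\
 & $E_1\to O$ & $c\ge c_*$ & an open arc\\
\midrule
$a,b<1$ & $w^*\to E_i$ & $c\ge c_i^\sharp$ & one\\
 & $w^*\to O$ & $c\ge c_*$ & an open arc\\
\bottomrule
\end{tabular}
\end{center}
Here an open arc is a family of orbits parametrised continuously and bijectively by an open interval.
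\end{theorem}

For stationary profiles we may assume $c_1\ge0$, by symmetry.

\begin{theorem}\label{T3}
Let $a,b>1$, $c_1\ge0$ and $c=0$. Up to translation, the non-constant waves are:
\begin{itemize}
\item for each $m\in(0,w_1^*)$, one periodic wave with $\min U=m$;
\item if $c_1>0$, one even pulse tending to $E_2$ at both ends;
\item if $c_1=0$, the front $\Phi$ and its mirror image.
\end{itemize}
\end{theorem}

\begin{remark}
Under strong competition, the persistent waves match those of a scalar bistable equation one for one, with $w^*$ in the role of the unstable zero. No smallness or symmetry of the coefficients is needed. The waves $E_i\to O$ have no scalar counterpart, because one species travels in them as a pulse carried by the front of the other.
\end{remark}

\subsection{Controllability to arbitrary steady states}

Given $y^0$, let $y^-$ and $y^+$ be the solutions with the constant controls $u\equiv E_2$ and $u\equiv E_1$. Every controlled trajectory satisfies $y^-\preceq y\preceq y^+$. For targets in $\St$, this is the only restriction.

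\begin{theorem}\label{T4}
Let $a,b>1$ and $d,r,L>0$. For every $y^0\in L^\infty((0,L);\overline\B)$ and every $z\in\St$, the following are equivalent:
\begin{enumerate}
\item some control as in \eqref{bc} steers $y^0$ to $z$ in finite time;
\item some control as in \eqref{bc} gives $y(t)\to z$ uniformly on $[0,L]$;
\item $y^-(T)\prec z\prec y^+(T)$ on $[0,L]$ for some $T>0$.
\end{enumerate}
\end{theorem}

A \emph{barrier} is a steady state with values in $\B$ on $(0,L)$ that equals $E_2$ at both ends, or $E_1$ at both ends.

\begin{theorem}\label{T5}
Let $a,b>1$ and $d,r,L>0$. Of any two elements of $\St$, at least one can be steered to the other in finite time. Both can if and only if they lie in the same connected component of $\St$. Moreover, the following are equivalent:
\begin{enumerate}
\item there is no barrier on $(0,L)$;
\item $\St$ is connected;
\item every initial datum can be steered to every element of $\St$ in finite time.
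\end{enumerate}
\end{theorem}

\begin{remark}
If $c_1\ge0$, the proof shows that the inequality involving $y^+$ can be dropped. This covers the case $d=r=1$, $1<a<b$ of \citet{AZ}, where $c_1>0$ by \citet{GL}. In that case all of $\St$ is reachable from $E_2$, on an interval of any length.
\end{remark}

\section{State of the art}

The theory of waves for \eqref{pde} mostly concerns monotone fronts with prescribed limits. Besides the works quoted above, \citet{TF} constructed monotone fronts $w^*\to O$ under weak competition for $c\ge c_*$. The monostable theory of \citet{VVV} gives the waves $E_i\to w^*$ at those speeds for which they are monotone. The sign of $c_1$ is studied by \citet{GL} and characterised by \citet{MXZ}.

Non-monotone waves have been obtained from explicit formulas \citep{Hu} and from sub- and supersolutions \citep{LR,CHW}. \citet{CHW} point out that a systematic description is lacking. For $a=b=1$, \citet[Theorem 2.4]{AX} proved that no wave with $U'V'\neq0$ near both ends joins two distinct non-zero equilibria. Their Remark 2.5 leaves oscillating waves open. We know of no earlier result that excludes wave trains for general coefficients or lists all bounded waves.

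More is known at speed zero. Standing waves were constructed by \citet{K96}. The bifurcation diagram of the Neumann problem, and hence the periodic profiles, was analysed by \citet{K98,K07} through comparison arguments and numerical verification. Theorem \ref{T3} overlaps with that work, and we claim no novelty for the existence of these profiles. We give a direct proof because the control argument uses it.

In control theory, paths of steady states were used by \citet{CT} and, under constraints, by \citet{PZ}, \citet{PTZ} and \citet{RZ}. For competition systems, \citet{SZ} treat weak competition. \citet{AZ} construct barriers and study asymptotic controllability to constant states. Theorem \ref{T4} decides reachability for all targets in $\St$ and all initial data.

Our starting point is that \eqref{ode} becomes cooperative, in both directions of the independent variable, when written for the densities and their logarithmic derivatives. Deriving planar dynamics from such sign conditions follows the idea of \citet{MS}. The exclusion of wave trains compares two arcs between their successive crossings. \citet{MXZ} use a related comparison for two monotone standing fronts. We also use the sliding method of \citet{BN} and a reflection argument in the spirit of \citet{Jo}.

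\section{Proofs}

\subsection{Preliminaries}

\noindent\textbf{Comparison and sliding.}
System \eqref{pde} obeys the comparison principle for $\preceq$ in $\overline\B$ \citep{Sm}. Suppose that a solution and a sub- or supersolution are ordered on an interval, strictly at its ends. By the strong maximum principle, none of their components can touch inside. For strict sub- and supersolutions this remains true when they leave $\overline\B$, because the touching component is non-negative.

If $a,b>1$, the vectors $e^1=(2a,-1)$ and $e^2=(1,-2b)$ satisfy $F'(E_i)e^i\prec0$. Hence
\begin{equation}\label{stab}
F(z-\kappa e^i)\succ F(z)\succ F(z+\kappa e^i)\qquad\text{for $z$ near $E_i$ and small $\kappa>0$.}
\end{equation}

\medskip\noindent\textbf{Logarithmic derivatives.}
The variable in \eqref{ode} is denoted by $\xi$. For a positive solution, put $P=U'/U$, $Q=V'/V$ and $X=(U,P,V,Q)$. Then
\begin{equation}\label{coop}
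\begin{aligned}
U'&=UP, & P'&=-P^2-cP-1+U+aV,\\
V'&=VQ, & dQ'&=-dQ^2-cQ-r+rbU+rV.
\end{aligned}
\end{equation}
If $Y$ is positive and bounded on a right half-line, then $P$ and $Q$ are bounded there, since very negative values lead to blow-up. All derivatives of $X$ are then bounded too. Whenever a solution has a limit at $\pm\infty$, this limit is an equilibrium and $Y'\to0$.

\begin{lemma}\label{basic}
Fix $c\ge0$ and let $\mathcal N=\{f>1/2,\ g>r/2\}$, a neighbourhood of $O$.
\begin{enumerate}
\item There is $R>0$ such that a positive solution that spends a time $R$ in $\mathcal N$ decreases in both components from then on, until it reaches an axis or tends to $O$. A positive solution can tend to $O$ at $+\infty$ only if $c\ge c_*$.
\item Waves take values in $\B$. There is $\varepsilon>0$ such that $U+V>\varepsilon$ near $-\infty$ for every wave, and on $\R$ for every persistent wave.
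\item A locally uniform limit of persistent waves is $E_1$, $E_2$ or a persistent wave. The same holds for limits of $Y(\cdot+\xi_k)$, where $Y$ is any wave and $\xi_k\to-\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. In $\mathcal N$ we have $P'\le-P^2-1/2$ wherever $P\ge0$, and similarly for $Q$. So $P$ and $Q$ become negative within a fixed time. They then stay negative, and $Y$ stays in $\mathcal N$. If $Y\to O$ and $c<c_*$, one of the bounds $P'\le c^2/4-f$ and $dQ'\le c^2/(4d)-g$ contradicts the boundedness of $P$ and $Q$.

2. Some limit of translates of $Y$ attains $\sup U$, and the equation gives $\sup U\le1$. At a point with $U=1$ we would have $U''=aV>0$, so $U<1$. Likewise $V<1$. The Riccati equations in \eqref{coop} now give $|P|,|Q|\le C$ for all waves, since larger values blow up in one direction.

Choose $\varepsilon$ so that positive states with $U+V\le\varepsilon e^{CR}$ lie in $\mathcal N$. If $U+V\le\varepsilon$ at $\xi_0$, then by part 1 both components decrease to $0$ on $[\xi_0,\infty)$. If this happened for arbitrarily negative $\xi_0$, then $Y(-\infty)$ would be a non-zero equilibrium in $\mathcal N$, and there is none.

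3. The limit satisfies $U+V\ge\varepsilon$, and each component is positive or identically zero. If $V\equiv0$, passing to a limit that attains $\inf U\ge\varepsilon$ gives $U\equiv1$. The case $U\equiv0$ is the same.
\end{proof}

\noindent\textbf{Exits from the square.}
For a solution starting in $\B$, let $\tau\le\infty$ be its forward exit time. If $\tau<\infty$, each component that reaches $0$ or $1$ does so with non-zero derivative, by Hopf's lemma applied to $U$, $1-U$, $V$ or $1-V$. Thus $\tau$, with $\infty$ allowed as a value, depends continuously on the data. We call the solution
\begin{itemize}
\item \emph{high} if $\tau<\infty$ and both components of $Y(\tau)$ are positive;
\item \emph{low} if $\tau<\infty$ and both components of $Y(\tau)$ are less than $1$, or if $\tau=\infty$ and $Y\to O$;
\item \emph{critical} otherwise.
\end{itemize}
A critical solution either exits exactly at $E_1$ or $E_2$, or stays in $\B$ without tending to $O$. Being high and being low are disjoint open conditions, by Lemma \ref{basic}(1).

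A solution with $V\equiv0$, $0<U(0)<1$ and $U'(0)\le0$ decreases to $U=0$ in finite or infinite time. By Lemma \ref{basic}(1) again,
\begin{equation}\label{nearaxis}
\text{positive solutions with Cauchy data close to those of such a solution are low.}
\end{equation}

\subsection{A comparison principle in the space variable}

On $\{U,V>0\}$ the system \eqref{coop} is cooperative and irreducible. By Kamke's theorem \citep[Chapters 3 and 4]{Sm}, two distinct solutions with $X(\xi_0)\ge\tilde X(\xi_0)$ satisfy $X>\tilde X$ for $\xi>\xi_0$, as long as both are positive. In particular $U/\tilde U$ and $V/\tilde V$ increase. Similarly, for a non-constant solution, $X'(\xi_0)\ge0$ implies $X'>0$ afterwards, and $X'(\xi_0)\le0$ implies $X'<0$.

The function $(U,-P,V,-Q)(-\xi)$ solves \eqref{coop} with speed $-c$. So the same statements hold backwards in $\xi$, after changing the signs of $P$ and $Q$.

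\begin{lemma}\label{order}
Let $Y\ne\tilde Y$ solve \eqref{ode} with the same $c\ge0$.
\begin{enumerate}
\item If both stay in $\B$ on $[\xi_0,\infty)$ and $X(\xi_0)\ge\tilde X(\xi_0)$, then $\tilde Y\to O$ at $+\infty$.
\item If both are waves, then $(U,-P,V,-Q)\ge(\tilde U,-\tilde P,\tilde V,-\tilde Q)$ holds at no point.
\end{enumerate}
\end{lemma}

\begin{proof}
In case 1, $p=\log(U/\tilde U)$ is positive and increasing after $\xi_0$, and
\[
p''+(c+P+\tilde P)p'=U-\tilde U+a(V-\tilde V)\ge(e^p-1)\tilde U.
\]
If $p$ is unbounded, then $\tilde U\to0$. If $p$ is bounded, then $p',p''\to0$, because $p$ converges and its derivatives are bounded. The inequality again gives $\tilde U\to0$. The same argument applies to $\tilde V$. In case 2 it would give $\tilde Y\to O$ at $-\infty$, against Lemma \ref{basic}(2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}, part 1]
Let $(U,P)=(\tilde U,\tilde P)$ at a point. There the numbers $V-\tilde V$ and $Q-\tilde Q$ have, in the weak sense, either the same sign or opposite signs. If the waves were distinct, then after exchanging them if necessary, the first case would contradict Lemma \ref{order}(1) and the second Lemma \ref{order}(2).
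\end{proof}

We refer to this statement as \emph{planarity}.

\subsection{Oscillations and absence of wave trains}

\begin{lemma}\label{turns}
Let $Y$ be a non-constant persistent wave. The critical points of $U$ and $V$ are non-degenerate. The connected components of $\{U'V'\ge0\}$, called \emph{turns}, are compact, and each contains exactly one critical point of $U$ and one of $V$. Either these are a maximum of $U$ and a minimum of $V$, and on the turn
\begin{equation}\label{turn}
(ab-1)U>a-1,\qquad (ab-1)V<b-1,
\end{equation}
or they are a minimum of $U$ and a maximum of $V$, and both inequalities are reversed.

A non-persistent wave either satisfies $Y'\le0$ on $\R$ or has the same structure near $-\infty$.
\end{lemma}

\begin{proof}
We apply Kamke's theorem to $X'$, which has the signs of $(P,P',Q,Q')$. If this vector is $\ge0$ at a point, then $U$ is unbounded at $+\infty$. If it is $\le0$, it stays so and $Y\to O$. If $(P,-P',Q,-Q')$ is $\le0$ or $\ge0$ at a point, the backward statement shows that $Y$ is unbounded or tends to $O$ at $-\infty$. Hence a persistent wave satisfies
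\begin{equation}\label{sign}
PQ\ge0\ \Longrightarrow\ P'Q'<0 .
\end{equation}
A non-persistent wave has either $X'\le0$ on $\R$ or \eqref{sign} on a left half-line.

By \eqref{sign}, the zeros of $P$ and $Q$ are simple, and on a turn one of these functions increases strictly while the other decreases strictly. Suppose that a turn is unbounded. Towards its infinite end, $P$ and $Q$ have the same strict sign and one of them stays away from $0$. So either one density is unbounded, or one tends to $0$ while the other tends to a limit less than $1$. In the second case the limit of $Y$ is $O$. Both cases are excluded.

A turn that is not a point has $PQ=0$ at both ends, so $P$ vanishes at one end and $Q$ at the other. At a one-point turn $PQ$ does not change sign, so both vanish.

Assume $P'<0<Q'$ on the turn. Then $f>0$ at the zero of $P$, and $g<0$ at the zero of $Q$. If $P,Q\ge0$ on the turn, the zero of $Q$ comes first and $f,g$ decrease. If $P,Q\le0$, the zero of $P$ comes first and $f,g$ increase. Either way, $f>0>g$ on the whole turn. Now \eqref{turn} follows from
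\begin{equation}\label{lin}
f-\frac{a}{r}g=(ab-1)U-(a-1),\qquad \frac{g}{r}-bf=(ab-1)V-(b-1).
\end{equation}
The case $Q'<0<P'$ is symmetric.
\end{proof}

Suppose that there are two consecutive turns, with extreme values $m<M$ of $U$. Then $(ab-1)m<a-1<(ab-1)M$, so $ab>1$ and $a>1$. By \eqref{turn}, also $b>1$. Thus
\begin{equation}\label{two}
\text{two turns occur only if $a,b>1$, and then $m<w_1^*<M$.}
\end{equation}

\begin{lemma}\label{nest}
Along a non-constant persistent wave, the successive maxima of $U$ form a monotone sequence, and so do the minima. If the wave is periodic, it has exactly two turns in a minimal period.
\end{lemma}

\begin{proof}
Between consecutive critical points, the curve $(U,U')$ is a graph in the upper or lower half-plane, with ends on the axis. Its base is a closed interval $I_j$, which contains $w_1^*$ by \eqref{two}. By planarity, the arcs over $I_j$ and $I_{j+2}$ are equal or disjoint. In the second case one base lies in the interior of the other. Consecutive bases share an endpoint, so the relation between $I_j$ and $I_{j+2}$ (equal, shrinking or growing) does not depend on $j$. Both claims follow.
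\end{proof}

For a scalar equation, an energy rules out periodic waves. Here each species has its own kinetic energy, and neither decreases by itself. The next proof switches between the two each time the curve $(U,V)$ crosses itself.

\begin{proposition}\label{train}
If $c>0$, there is no non-constant periodic wave.
\end{proposition}

\begin{proof}
Suppose that $Y$ is one. By Lemma \ref{nest}, each of $U$ and $V$ has one maximum and one minimum per period. Let $[m,M]$ be the range of $U$. For $\rho\in[m,M]$, let $s=s(\rho)$ and $t=t(\rho)$ be the points where $U=\rho$ on an increasing stretch and on the next decreasing stretch. Put
\[
\Delta=V(s)-V(t),\qquad H_1=\tfrac12\big(U'(s)^2-U'(t)^2\big),\qquad H_2=\tfrac d2\big(V'(s)^2-V'(t)^2\big).
\]
All three functions of $\rho$ vanish at $m$ and $M$.

Let $\rho_1<\rho_2$ be zeros of $\Delta$, and let $J=[s(\rho_1),s(\rho_2)]\cup[t(\rho_2),t(\rho_1)]$. The image $Y(J)$ is a closed curve, so exact differentials in $(U,V)$ integrate to zero over $J$. In particular $\int_JUVV'=-\frac12\int_JV^2U'$. Multiplying the equations \eqref{ode} by $U'$ and $V'$ and integrating, we get
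\begin{align}
H_1(\rho_2)-H_1(\rho_1)&=-c\int_JU'^2+a\int_{\rho_1}^{\rho_2}\rho\,\Delta\,d\rho,\label{H1}\\
H_2(\rho_2)-H_2(\rho_1)&=-c\int_JV'^2-\frac{rb}2\int_{\rho_1}^{\rho_2}\big(V(s)+V(t)\big)\Delta\,d\rho.\label{H2}
\end{align}

Now let $\rho\in(m,M)$ be a zero of $\Delta$. Then $Y(s)=Y(t)$ and $U'(s)>0>U'(t)$. Lemma \ref{order}(1), applied to two translates of $Y$, gives $V'(s)<V'(t)$. Since $V$ takes the same value at these two different points of a period, $V'(s)<0<V'(t)$. Therefore
\[
\Delta'(\rho)=\frac{|V'(t)|}{|U'(t)|}-\frac{|V'(s)|}{|U'(s)|}.
\]
It follows that, at such a zero,
\begin{equation}\label{relay}
\Delta'\ge0,\ H_1<0\ \Longrightarrow\ H_2<0,\qquad\qquad \Delta'\le0,\ H_2<0\ \Longrightarrow\ H_1<0 .
\end{equation}

The function $\Delta$ is analytic in $(m,M)$. Near the ends it is analytic in $\sqrt{\rho-m}$ or $\sqrt{M-\rho}$, because the extrema of $U$ are non-degenerate. So there are finitely many zeros $m=\rho_0<\dots<\rho_n=M$ such that $\Delta\le0$ or $\Delta\ge0$ on each $[\rho_{k-1},\rho_k]$.

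Assume $H_1,H_2\le0$ at $\rho_{k-1}$, which is true for $k=1$. If $\Delta\le0$ on the next interval, then $H_1(\rho_k)<0$ by \eqref{H1}. When $k<n$ we also have $\Delta'(\rho_k)\ge0$, so $H_2(\rho_k)<0$ by \eqref{relay}. If $\Delta\ge0$, the same holds with the indices exchanged, by \eqref{H2}. By induction, $H_1(M)<0$ or $H_2(M)<0$. This is a contradiction.
\end{proof}

\subsection{Solutions with a limit}

\begin{lemma}\label{speed}
Let $a,b>1$, and let $Y$ solve \eqref{ode} with $c\ge0$ and values in $\B$ on $(-\infty,\xi_1)$, where $\xi_1\le\infty$.
\begin{enumerate}
\item If $\xi_1=\infty$ and $Y(-\infty)=E_i$, then $c\ge c_i$.
\item If $Y\to E_{3-i}$ at $\xi_1$, then $c\le c_i$.
\item If $c>0$, then $Y$ cannot tend to the same $E_i$ at $-\infty$ and at $\xi_1$.
\end{enumerate}
Moreover, if $c_1\ge0$, no bounded interval carries a barrier with boundary value $E_1$.
\end{lemma}

\begin{proof}
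For parts 1 and 2, take $i=1$. Choose a smooth $e(\xi)\succeq(1,-1)$, equal to $e^1$ near $-\infty$ and to $e^2$ near $+\infty$.

1. Suppose $c<c_1$ and let $\Psi=\Phi-\kappa e$. Then
\[
D\Psi''+c\Psi'+F(\Psi)=(c-c_1)\Phi'+F(\Phi-\kappa e)-F(\Phi)-\kappa(De''+ce').
\]
This is $\succ0$ for small $\kappa$: near $\pm\infty$ by \eqref{stab}, and elsewhere because the first term dominates. We have $\Psi(\cdot+\sigma)\prec Y$ for large $\sigma$. As $\sigma$ decreases, the inequality remains strict near $\pm\infty$, and no contact can occur. Letting $\sigma\to-\infty$ and then $\kappa\to0$ gives $Y\succeq E_1$, which is false.

2. If $c>c_1$, then $\Phi+\kappa e$ is a strict supersolution. Sliding it from above gives $Y\preceq E_2$, which is false.

3. Let $Y\to E_2$ at $\xi_1$. The functions $y=Y(x-ct)$ and $\hat y=Y(-x-ct)$ solve \eqref{pde} and agree at $x=0$. We show that $\hat y\preceq y$ for $x<0$. This means that $Y$ is non-increasing for $\preceq$, so $Y(-\infty)\neq E_2$.

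If $\xi_1$ is finite, say $\xi_1=0$, we compare on $\{-ct<x<0\}$. On the left boundary of this region $\hat y=E_2\preceq y$, and the claim follows.

If $\xi_1=\infty$, take $t_0$ very negative. On $\{x\le0,\ t\le t_0\}$, the function $\hat y-\kappa e^2$ is a strict subsolution by \eqref{stab}. It is $\prec y$ at $x=0$ and outside a compact set, hence everywhere. Let $\kappa\to0$, and use the comparison principle for $t\ge t_0$.

Finally, if $c_1\ge0$, then $\Phi$ is a stationary subsolution. Sliding it below a barrier with boundary value $E_1$ shows that this barrier is $\succeq E_1$, which is absurd.
\end{proof}

A solution \emph{leaves} an equilibrium if it is non-constant, positive near $-\infty$, and tends to that equilibrium at $-\infty$. We count such solutions up to translation. Two of them are \emph{linked} if they are joined by a continuous family of such solutions whose data $X(0)$ are monotone in the parameter.

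\begin{lemma}\label{local}
Let $c\ge0$.
\begin{enumerate}
\item If $b>1$, the solutions leaving $E_1$ form an open arc, and any two are linked. Among those lying in $\B$ near $-\infty$, there are a low one and a critical one. At most one is a persistent wave.
\item If $a,b<1$, the solutions leaving $w^*$ form a circle. One has $X'>0$ and one has $X'<0$. All except the first satisfy $U<w_1^*$ or $V<w_2^*$ near $-\infty$, and two that satisfy the same inequality are linked.
\item If $a,b>1$, no solution leaves $w^*$ with $U'V'<0$ near $-\infty$. If also $c>0$, exactly two solutions leave $w^*$, one with $X'>0$ and one with $X'<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. As $\xi\to-\infty$, the Riccati equation forces $Q$ to converge to a root of $d\mu^2+c\mu=r(b-1)$. Since $V\to0$, this is the positive root $\mu$. So $X$ lies on the unstable manifold of the equilibrium $(1,0,0,\mu)$ of \eqref{coop}. The eigenvalues there are $\mu$, $-2\mu-c/d$, and the roots $\nu>0>\nu'$ of $\nu^2+c\nu=1$. The unstable plane meets $\{V=0\}$ in the line spanned by
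\[
\Big(1,\ \nu,\ 0,\ \frac{rb}{d\nu+2d\mu+c}\Big).
\]
Hence the local unstable manifold is a graph over $\{|U-1|,|V|\le\delta\}$ on which $P$ and $Q$ increase with $U$. Its orbits with $V>0$ form an open arc. Any two of them cross the segment $\{V=\eta\}$ for small $\eta>0$, and this segment is ordered. So they are linked, and by Lemma \ref{order}(1) they are not both persistent waves.

Consider the part $1-\delta\le U\le1$ of this segment. The backward orbits of its points lie in $\B$, because $U$ has no local maximum at a level $\ge1$. The orbit through the end $U=1$ is high. For small $\eta$, the orbit through the other end is low by \eqref{nearaxis}. Some orbit in between is critical.

2. The linearisation at $w^*$ has a solution $e^{\lambda\xi}(p,q)$ when
\[
(\lambda^2+c\lambda-w_1^*)p=aw_1^*q,\qquad(d\lambda^2+c\lambda-rw_2^*)q=rbw_2^*p .
\]
Since $ab<1$, there are two negative eigenvalues and two positive ones, $\lambda_1>\lambda_2$. Both brackets are positive at $\lambda_1$ and negative at $\lambda_2$. The eigenvectors are therefore $(k_1,1)$ and $(k_2,-1)$, with $k_1,k_2>0$.

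At $\xi=0$, the sum of these two solutions has zero $V$-component, positive $U$-component and positive derivatives. So the local unstable manifold is a graph over $(U,V)$ with ordered horizontal segments. By symmetry its vertical segments are ordered too. The two orbits tangent to $\pm(k_1,1)$ have $\pm X'>0$, and all the others are tangent to $\pm(k_2,-1)$. This gives the claim.

3. The matrix $F'(w^*)$ has eigenvalues $\mu_+>0>\mu_-$, and a left eigenvector $\psi\succ0$ for $\mu_+$. Suppose that $Y$ leaves $w^*$ with $Y'\succ0$. Near $-\infty$, the function $\psi\cdot(DY'+c(Y-w^*))$ is positive and has derivative $-\psi\cdot F(Y)<0$. Yet it tends to $0$ at $-\infty$, a contradiction. The case $Y'\prec0$ is the same.

Let $c>0$. The eigenvalues solve $\det(\lambda^2D+c\lambda I+F'(w^*))=0$. No root has the form $ik$ with $k$ real, since $F'(w^*)-k^2D$ has real eigenvalues and $F'(w^*)$ is invertible. We may thus count unstable roots by deforming $D$ to the identity. The equations $\lambda^2+c\lambda+\mu_\pm=0$ give exactly one. By the Perron--Frobenius theorem, its eigenvector for the linearisation of \eqref{coop} is positive.
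\end{proof}

\subsection{End of the proof of Theorem \ref{T1}}

\noindent\emph{The case $\min\{a,b\}\le1$.}
By Lemma \ref{turns} and \eqref{two}, every wave has limits at both ends, and a non-constant persistent wave has at most one turn.

Suppose that it has one. By symmetry we may assume that $U$ has a maximum $M$ there, so $U'>0>V'$ near $-\infty$. Since $(e^{c\xi}U')'=-e^{c\xi}Uf$, we have $f<0$ along a sequence $\xi_k\to-\infty$. Likewise $g>0$ along a sequence. Hence $f\le0\le g$ at the limit, and \eqref{lin} and \eqref{turn} give
\[
(ab-1)U(-\infty)\le a-1<(ab-1)M .
\]
Thus $ab>1$ and $a\ge1$, and \eqref{turn} gives $b>1$. The only possibility left is $a=1<b$ with $Y(-\infty)=E_2$.

In that case $P\to0$ at $-\infty$, since $0$ is the only bounded non-negative entire solution of $P'=-P^2-cP$. The function $h=1-V$ is positive and increasing near $-\infty$, and $dh''+ch'=rV(h-bU)$. The inequality $f(\xi_k)<0$ says that $h(\xi_k)<U(\xi_k)=:\epsilon_k$. Fix $R>0$. On $[\xi_k-R,\xi_k]$ we have $U=(1+o(1))\epsilon_k$. So for large $k$ we have $h''\le-\delta\epsilon_k$ there, with $\delta=r(b-1)/(2d)$. Then $h(\xi_k-R)\le\epsilon_k(1-\delta R^2/2)$, which is negative for large $R$.

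Hence there is no turn, and $U'V'<0$. For $a=b=1$ such a wave is excluded by the theorem of Alfaro and Xiao recalled in Section 3. This proves part 3. It also proves part 2 in this regime, because a non-persistent wave has $Y(-\infty)\neq O$.

\medskip\noindent\emph{The case $a,b>1$, $c>0$: persistent waves.}
At an end with finitely many turns, $Y$ is eventually monotone and converges. Consider an end with infinitely many. By Lemma \ref{nest}, the minima and maxima of $U$ converge there to limits $m\le w_1^*\le M$. If $m=M$, then $U\to w_1^*$, so $f\to0$ and $Y\to w^*$. We show that $m<M$ is impossible.

Suppose $M>w_1^*$. Translate $Y$ to the points of the increasing stretches where $U=(w_1^*+M)/2$. By Lemma \ref{basic}(3), a subsequence converges to a non-constant persistent wave $Z^+$. The critical points of its first component are non-degenerate, so its minima equal $m$ and its maxima equal $M$. The origin thus lies in an increasing stretch of $Z^+$.

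This stretch ends either at a maximum or at $+\infty$, with limit $E_1$. It begins either at a minimum or at $-\infty$, with limit $E_2$, since Lemma \ref{local}(3) excludes $w^*$. In every case its range is $(m,M)$, and $m<w_1^*$.

Symmetrically, $m<w_1^*$ implies $M>w_1^*$ and gives a persistent wave $Z^-$ with a decreasing stretch of range $(m,M)$. So both $Z^+$ and $Z^-$ exist whenever $m<M$. There are three cases.
\begin{itemize}
\item If $0<m$ and $M<1$, planarity joins the two stretches into a periodic wave, against Proposition \ref{train}.
\item If exactly one of these inequalities holds, planarity joins them into a wave with the same limit $E_i$ at both ends, against Lemma \ref{speed}(3).
\item If $m=0$ and $M=1$, Lemma \ref{speed}(2) gives $c\le c_1$ and $c\le-c_1$, against $c>0$.
\end{itemize}

So every persistent wave has limits. By Lemma \ref{local}, a non-constant one leaves $E_1$ or $E_2$, and at most one leaves each. By Lemma \ref{speed},
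\begin{equation}\label{pers}
\text{a persistent wave leaving $E_i$ has $c\ge c_i$, and ends at }
\begin{cases}E_{3-i}&\text{if }c=c_i,\\ w^*&\text{if }c>c_i.\end{cases}
\end{equation}
Indeed, for $c=c_i$ it must be the known front, by uniqueness.

\medskip\noindent\emph{The case $a,b>1$, $c>0$: non-persistent waves.}
By Lemma \ref{basic}(3), the $\alpha$-limit set of $(Y,Y')$ lies in the set formed by $E_1$, $E_2$, $w^*$ and the at most two orbits in \eqref{pers}. These orbits form no cycle, so the three equilibria are the only chain recurrent points of this set. The $\alpha$-limit set of a bounded orbit is connected and chain recurrent \citep{Co}. It is therefore a single equilibrium, different from $O$. \qed

\subsection{Proof of Theorem \ref{T2}}

No wave leaves $O$. If $a<1$, none leaves $E_2$: near $-\infty$ we would have $(e^{c\xi}U')'<0$, hence $U'<0$, although $U(-\infty)=0$. Likewise none leaves $E_1$ if $b<1$. Together with Theorem \ref{T1} and Lemma \ref{local}(3), this leaves only the connections in the table.

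\emph{Persistent waves.} Let $a,b>1$. In view of \eqref{pers}, it remains to prove existence for $c>c_i$. Lemma \ref{local}(1) gives a critical solution leaving $E_i$. By Lemma \ref{speed}(2) and (3), it cannot exit at $E_1$ or $E_2$. So it is a persistent wave.

In the other two regimes, persistent waves are monotone by Theorem \ref{T1}, so their speeds are the classical ones. Two of them with the same speed and limits are linked by Lemma \ref{local}. They coincide by Lemma \ref{order}(1).

\emph{Waves tending to $O$.} These require $c\ge c_*$, by Lemma \ref{basic}. Assume $c\ge c_*$. For a positive solution $f<1$ and $g<r$, so $P'>0$ where $P=-c/2$, and $Q'>0$ where $Q=-c/(2d)$. The solutions in Lemma \ref{local} start above these two levels. Hence they stay above them and never reach an axis.

It follows that the low solutions among them are exactly the waves tending to $O$. It also follows that the ordered family linking two low solutions consists of low solutions, since each member is positive and lies below the larger one.

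Thus the low solutions leaving $E_1$, when $b>1$, form a non-empty, open and connected subset of an open arc. The same holds for $E_2$ when $a>1$. At $w^*$, the solution with $X'<0$ is low and the one with $X'>0$ is high. If $a,b>1$, there are no others. If $a,b<1$, every low solution is linked to the one with $X'<0$, so the low solutions form an open, connected and proper subset of a circle. \qed

\subsection{Even steady states and proof of Theorem \ref{T3}}

From now on $a,b>1$, $c_1\ge0$ and $c=0$. No positive solution tends to $O$, so all waves are persistent. By Lemma \ref{speed}, all barriers have boundary value $E_2$.

\begin{lemma}\label{exit}
Let $Y\ne\tilde Y$ start in $\B$ with $X(0)\ge\tilde X(0)$. If $Y$ is not high, then $\tilde Y$ is low and $\tilde\tau<\tau$. If $\tilde Y$ is not low, then $Y$ is high and $\tau<\tilde\tau$. In particular, they are not both critical.
\end{lemma}

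\begin{proof}
By Lemma \ref{order}(1), $\sigma=\min\{\tau,\tilde\tau\}$ is finite. The ratios $U/\tilde U$ and $V/\tilde V$ exceed $1$ and increase, so both components of $\tilde Y(\sigma)$ are less than $1$. Moreover,
\begin{equation}\label{wr}
(U'\tilde U-U\tilde U')'=U\tilde U\big(U-\tilde U+a(V-\tilde V)\big),
\end{equation}
so this Wronskian is positive at $\sigma$. Since $0\le\tilde U\le U$, it follows that $U(\sigma)>0$. Likewise $V(\sigma)>0$. Thus $Y$ is high if $\tau=\sigma$, and $\tilde Y$ is low if $\tilde\tau=\sigma$.
\end{proof}

Let $Y$ be a wave or a barrier, and let $U'$ or $V'$ vanish at an interior point $x_0$. The solutions $Y(x_0+\cdot)$ and $Y(x_0-\cdot)$ are both critical, and their data are ordered. By Lemma \ref{exit},
\begin{equation}\label{even}
\text{$Y$ is even about $x_0$.}
\end{equation}
In particular, a barrier is even about its midpoint and satisfies $Y'\prec0$ on its right half.

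\begin{lemma}\label{curve}
For each $\alpha\in(0,1)$ there is a unique $\beta(\alpha)\in(0,1)$ such that the solution $Z_\alpha$ with $Z_\alpha(0)=(\alpha,\beta(\alpha))$ and $Z_\alpha'(0)=0$ is critical. The function $\beta$ is continuous and strictly decreasing. The exit time $\ell(\alpha)\in(0,\infty]$ is continuous, equals $\infty$ for $\alpha<w_1^*$, and tends to $\infty$ as $\alpha\to1$. Locally uniformly, $Z_\alpha\to E_2$ as $\alpha\to0$, and $Z_\alpha\to E_1$ as $\alpha\to1$.
\end{lemma}

\begin{proof}
Consider the even solution through $(\alpha,\beta)$. For small $\beta$ it is low, by \eqref{nearaxis}. For $\beta$ near $1$ it is high, since $V''(0)>0$ when $\beta=1$. So a critical value exists. Lemma \ref{exit} gives its uniqueness and monotonicity, and shows that smaller values are low and larger ones high. Continuity follows from the openness of these conditions.

If $\ell(\alpha)<\infty$, then $Z_\alpha$ is a barrier on $(-\ell,\ell)$. At its centre $f\ge0\ge g$, so $\alpha\ge w_1^*$ by \eqref{lin}. The limit as $\alpha\to0$ now follows from Lemma \ref{basic}(3).

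If $\beta(1^-)>0$, the even solution through $(1,\beta(1^-))$ has $U''(0)>0$. Then $Z_\alpha$ would be high for $\alpha$ near $1$. Hence $Z_\alpha\to E_1$. As $Z_\alpha$ can exit only at $E_2$, we get $\ell(\alpha)\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By \eqref{even}, a wave with two turns is periodic. Any other non-constant wave has limits. These belong to $\{E_1,E_2\}$, by Lemma \ref{local}(3) applied to the wave and to its mirror image. At most one wave leaves each $E_i$. If $c_1=0$, these are $\Phi$ and its mirror image. If $c_1>0$, Lemma \ref{speed}(1) excludes the limit $E_1$. So there is at most one non-periodic wave, and it is an even pulse based at $E_2$.

For $m\in(0,w_1^*)$, the first component of the wave $Z_m$ has a minimum at $0$, by \eqref{turn}. None of the non-periodic waves above has this property, so $Z_m$ is periodic. Conversely, a non-constant periodic wave has $\min U<w_1^*$ and is determined by this value, by planarity.

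Finally, translate $Z_m$ so that $U(0)=w_1^*/2$, and let $m\to0$. A subsequence converges to a non-constant wave. Its first component has no local minimum, since the value there would be $\lim m=0$. So it is not periodic, and for $c_1>0$ it is the pulse.
\end{proof}

\subsection{The connected components of the set of steady states}

Cauchy data identify $\St$ with an open subset of $\R^4$, so its components are open and path connected. Put
\[
z_\alpha=Z_\alpha(\cdot-L/2),\qquad z_0\equiv E_2,\qquad A=\{\alpha\in(0,1):\ell(\alpha)>L/2\}.
\]
The set $A$ is open and contains all $\alpha$ near $0$ and near $1$. We have $z_\alpha\in\St$ for $\alpha\in A$. The barriers on $(0,L)$ are exactly the $z_\alpha$ with $\ell(\alpha)=L/2$.

\begin{proposition}\label{comp}
Every connected component $K$ of $\St$ contains some $z_\alpha$ with $\alpha\in A$.
\end{proposition}

\begin{proof}
Consider a solution with values in $\B$ on an interval of length greater than $L$. Its restrictions to closed subintervals of length $L$, translated to $[0,L]$, all lie in one component. If this is $K$, we say that the solution belongs to $K$. This property is preserved by continuous deformations that keep the length above $L$. Since the $z_\alpha$ are symmetric, we may replace $K$ by its mirror image at any stage.

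\emph{Step 1. The claim holds if $E_1$ or $E_2$ lies in the closure of $K$.} The Dirichlet problem linearised at $E_2$ is $\zeta_1''=(a-1)\zeta_1$, $d\zeta_2''=r\zeta_2+rb\zeta_1$. It has only the zero solution. So the steady states near $E_2$ are parametrised by their boundary values. By the maximum principle, they lie in $\St$ exactly when these values lie in $\B$, which is a convex condition. Hence $\St$ meets a suitable neighbourhood of $E_2$ in a connected set, and this set contains $z_\alpha$ for small $\alpha$. The same argument applies at $E_1$.

\emph{Step 2. The claim holds if solutions on arbitrarily long intervals belong to $K$.} Centre the intervals at $0$ and pass to a limit defined on $\R$. If one component of the limit vanishes, the other is concave and bounded, hence constant. The limit is not $O$, because $U''+Uf=0$ has no positive solution on a long interval where $f\ge1/2$. So it is $E_1$, $E_2$ or a wave belonging to $K$. By Theorem \ref{T3}, such a wave is a translate of some $Z_\alpha$ (note that $Z_{w_1^*}\equiv w^*$), or has translates tending to $E_2$. Step 1 concludes.

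\emph{Step 3. Moving one end to a corner.} Take $z\in K$. Let $Y_\theta(0)=z(0)$ and $Y_\theta'(0)=z'(0)+\theta(1,1)$. These data increase with $\theta$. The exit time satisfies $\tau(0)>L$, and $\tau(\theta)\to0$ as $|\theta|\to\infty$.

If $Y_0$ is low, increase $\theta$. By Lemma \ref{exit}, $\tau$ increases as long as $Y_\theta$ is low, so there is a first $\theta$ at which it is not low. By openness it is not high there either. If $Y_0$ is high, decrease $\theta$ instead. In all cases we obtain a critical solution belonging to $K$. By Step 2, we may assume that it exits, at $E_1$ or $E_2$.

\emph{Step 4. Moving the other end to a corner.} After a reflection, this solution starts from the corner at $x=0$, with $U'(0)V'(0)<0$. Multiply the positive derivative by $e^\theta$ and the negative one by $e^{-\theta}$. Both then increase strictly with $\theta$. By \eqref{wr} and its analogue for $V$, any two members of this family have ordered $X(x)$ for small $x>0$. The argument of Step 3 applies again.

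We may thus assume that a solution joining two points of $\{E_1,E_2\}$ belongs to $K$. If the two points coincide, it is a barrier on an interval longer than $L$. It is then a translate of some $Z_\alpha$ with $\alpha\in A$, and we are done.

\emph{Step 5. Solutions from $E_2$ to $E_1$.} For each $l>0$, monotone iteration between $E_2$ and $E_1$ gives a solution on $[0,l]$ with $Y(0)=E_2$ and $Y(l)=E_1$. It has values in $\B$ inside. It is unique: if $\tilde Y$ is another one, sliding gives $Y(\cdot+\sigma)\succ\tilde Y$ on $[0,l-\sigma]$ for all $\sigma\in(0,l)$, and the roles can be exchanged. By compactness it depends continuously on $l$. Starting from the solution of Step 4, we let $l\to\infty$ and apply Step 2.
\end{proof}

We also need to know how these states are ordered:
\begin{equation}\label{above}
\gamma<\alpha,\quad\ell(\gamma)=L/2,\quad\alpha\in A\qquad\Longrightarrow\qquad z_\gamma\prec z_\alpha\ \text{ on }[0,L].
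\end{equation}
To see this, slide $Z_\gamma(\cdot+\sigma)$ below $Z_\alpha$ on $[0,L/2-\sigma]$, with $\sigma$ decreasing from $L/2$ to $0$. At the left end, $Z_\gamma(\sigma)\preceq Z_\gamma(0)\prec Z_\alpha(0)$, because $\beta$ decreases. At the right end, $E_2\prec Z_\alpha$. So no contact occurs.

\subsection{Proof of Theorems \ref{T4} and \ref{T5}}

We keep the assumption $c_1\ge0$, which costs no generality. We begin with two standard tools.

\medskip\noindent\textbf{Local controllability.}
There is $C\ge1$ such that $y^0$ can be steered to $z\in\St$ in time $1$ whenever
\[
C\|y^0-z\|_\infty\le\operatorname{dist}\big(z([0,L]),\partial\B\big).
\]
Indeed, $\zeta=y-z$ solves $\partial_t\zeta-D\partial_{xx}\zeta=F'(z+\zeta/2)\zeta$. Truncate the matrix potential for $|\zeta|>1$, and extend it and $\zeta^0=y^0-z$ by zero to $(-1,L+1)$, with homogeneous Dirichlet conditions.

For a bounded potential, adding the Carleman inequalities of \citet{FI} for the two adjoint components gives observability from $(-1,0)$. So there are two $L^2$ controls supported in $(-1,0)$ that yield $\zeta(1)=0$, with norm at most a constant times $\|\zeta^0\|_\infty$. In dimension one this implies $\|\zeta\|_\infty\le C\|\zeta^0\|_\infty$, where $C$ depends only on $L$, $d$ and the bound on the potential. The fixed point argument of \citet{FZ} transfers this to the nonlinear equation. The traces of $z+\zeta$ at $0$ and $L$ are the required controls.

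This has two consequences. First, states in the same component of $\St$ can be steered to each other, by small steps along a path \citep{PZ}. Second, suppose that $p$ is a uniform limit of states reachable from $y^0$, and that some controlled trajectory from $p$ converges to $z\in\St$. Then $z$ is reachable from $y^0$, by continuous dependence on the initial datum.

\medskip\noindent\textbf{A gap estimate.}
Let $y\succeq\tilde y$ at time $t_0$, and let the controls satisfy $u-\tilde u\succeq\delta(1,-1)$ afterwards, with $\delta>0$. Then, for some $\delta'>0$,
\begin{equation}\label{gap}
y-\tilde y\succeq\delta'(1,-1)\qquad\text{on }[0,L]\times[t_0+1,\infty).
\end{equation}
Indeed, $y_1-\tilde y_1$ and $\tilde y_2-y_2$ are non-negative supersolutions of heat equations with a constant absorption term, and their boundary values are at least $\delta$.

\medskip\noindent\textbf{Levels.}
A state $z\in\St$ is a supersolution for the control $E_2$. The corresponding trajectory decreases to the largest steady state $\preceq z$ with boundary value $E_2$. This limit is $E_2$ or a barrier, so it equals $z_\gamma$ for some $\gamma=\gamma(z)\in[0,1)$. We call $\gamma(z)$ the \emph{level} of $z$. By comparison, $\gamma(z)\le\gamma(\tilde z)$ whenever $z\preceq\tilde z$, and also whenever $z$ can be steered to $\tilde z$. In particular, the level is constant on each component of $\St$.

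If $\alpha$ lies in the component $(\gamma,\gamma')$ of $A$, then $\gamma(z_\alpha)=\gamma$. Indeed, by \eqref{above} the level lies in $[\gamma,\alpha]$, and it does not belong to $A$. With Proposition \ref{comp}, we conclude that
\begin{equation}\label{level}
\text{two states of $\St$ lie in the same component if and only if their levels are equal.}
\end{equation}

\begin{lemma}\label{climb}
If $\tilde z,z\in\St$ and $\gamma(\tilde z)\le\gamma(z)$, then $\tilde z$ can be steered to $z$ in finite time.
\end{lemma}

\begin{proof}
By \eqref{level} and Proposition \ref{comp}, we may assume that $\gamma(\tilde z)<\gamma:=\gamma(z)$ and that $z=z_\alpha$ with $\alpha>\gamma$. Let $\sigma$ be the supremum of those $\alpha'\in A\cap(0,\gamma)$ for which $z_{\alpha'}$ is reachable from $\tilde z$. This set is a non-empty union of components of $A$, so $\ell(\sigma)=L/2$. Thus $z_\sigma$ is a barrier and a limit of reachable states. By \eqref{above}, $z_\sigma\prec z$.

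Start from $z_\sigma$ and use the boundary values of $z$ as control. The trajectory increases to some $\hat z\in\St$ with $z_\sigma\preceq\hat z\preceq z$. So $\hat z$ is reachable from $\tilde z$, and $\sigma\le\gamma(\hat z)\le\gamma$. If $\gamma(\hat z)<\gamma$, the component of $A$ with left end $\gamma(\hat z)$ contradicts the definition of $\sigma$. Hence $\hat z$ and $z$ have the same level, and $z$ is reachable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Clearly 1 implies 2. If 2 holds, the control converges to the boundary values of $z$, which lie in $\B$. Applying \eqref{gap} to the pairs $y,y^-$ and $y^+,y$ gives 3 for large $T$.

Now assume $y^-(T)\prec z$. We do not know that $y^-$ converges, so we use recurrence and Hirsch's convergence criterion \citep[Chapter 1]{Sm}. The $\omega$-limit set of $y^-$ is compact in $C([0,L])$, and its elements are $\preceq z$. By Birkhoff's theorem it contains a point $p$ that is recurrent under the control $E_2$.

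Let $q(t)$ be the trajectory from $p$ with the boundary values of $z$ as control. By \eqref{gap} and recurrence, $q(s)\succeq p$ for all $s$ in some open interval. Every large number is a sum of elements of this interval. So, by comparison, $q(t+s)\succeq q(t)$ for all $t\ge0$ and all large $s$. Any two limit points of $q$ therefore dominate each other, and $q$ converges to a steady state $\tilde z\preceq z$.

This state has the boundary values of $z$, so it lies in $\St$. It is reachable from $y^0$, and $\gamma(\tilde z)\le\gamma(z)$. Lemma \ref{climb} gives 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
We have shown that $\tilde z$ can be steered to $z$ exactly when $\gamma(\tilde z)\le\gamma(z)$. With \eqref{level}, this proves the first two assertions.

If there is no barrier, all levels are $0$, so $\St$ is connected. Also, the trajectory from $E_1$ with control $E_2$ decreases to $E_2$. By comparison $y^-\to E_2$ for every $y^0$, so $y^-(T)\prec z$ for large $T$. The previous proof shows that $z$ is reachable.

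If there is a barrier $z_\gamma$, then $z_\alpha$ has level $0$ for $\alpha$ near $0$, and level at least $\gamma>0$ for $\alpha$ near $1$. So $\St$ is disconnected, and the second of these states cannot be steered to the first.
\end{proof}

\section{Conclusions and perspectives}

\noindent\textbf{Discussion of the results.}
The competition system carries two order structures. The familiar one acts in time and compares the two species in opposite senses. The second acts in space and compares them in the same sense, together with their logarithmic derivatives. It makes the persistent waves planar, and it lets us deform any steady state in $\St$ into a member of one curve of even solutions. Under strong competition the barriers cut this curve into pieces. A control can move freely within a piece and upwards from one piece to another, but never downwards.

\medskip\noindent\textbf{Perspectives.}
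When $a=1$ or $b=1$, Theorem \ref{T1} applies, but we have not given a table as in Theorem \ref{T2}. We have not studied the stability of the waves, and our control argument gives no bound on the time required.

The number of components of $\St$ equals that of $\{\ell>L/2\}$. We expect it to be at most two, but have not proved this. Controllability to time-dependent trajectories, and to arbitrary steady states in higher dimensions, would need other ideas, since the comparison in space applies to ordinary differential equations.

\end{document}
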